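# A zero–one law for Tikhonov-regularized conditional kernel CCA on a class of coupled chaotic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one deterministic system drives another and both are recorded through delay embeddings, each record determines its own future. The normalized conditional cross-covariance operator then vanishes in both directions. We prove that conditional kernel CCA can still recover the direction of coupling, if it is run with Matérn kernels of equal smoothness and a single Tikhonov parameter. Suppose that the driver has an SRB measure, such as that of a Hénon attractor, and that the response has a continuous positive conditional density given the driver. As the parameter tends to zero, the conditional canonical correlation from response to driver tends to 0, uniformly in the prediction lag. The correlation from driver to response stays away from 0 at every fixed lag, and its lower limit tends to 1 as the lag grows. If instead both records embed the whole of a system with an SRB measure, then at each fixed lag both correlations stay away from 0 and 1. We also prove a zero–one law, with a logarithmic lag and no density assumption, for small one-way perturbations of two identical hyperbolic automorphisms of the 2-torus. Under exponential mixing, the results carry over to the estimator computed from one stationary trajectory.

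*MSC:* 68T05; 62H20; 37M10

*Keywords:* Conditional kernel CCA; Tikhonov regularization; Delay embedding; Granger causality; SRB measure

## 1. Introduction

Kernel canonical correlation analysis (CCA) measures the dependence between two random vectors by the largest correlation between functions of them. Its consistency was proved by Fukumizu, Bach and Gretton [11], and minimax rates were obtained in [10]. Fukumizu et al. [12] removed the effect of a third variable by means of the normalized conditional cross-covariance operator (NCCCO). Cai and Sun [6] built conditional kernel CCA on this operator. Their modified Tikhonov scheme uses one parameter both to normalize the two variables and to regress out the third. They proved convergence rates for independent samples when the pairwise normalized cross-covariance operators are compact and satisfy an approximation assumption.

Chaotic time series and causal learning are among the motivations of [6], and [12] reports experiments on coupled Hénon maps. The underlying idea is that of Granger [14] and of transfer entropy [22]: one series influences another if it is related to the future of that series, given its past. For deterministic systems this idea meets a basic objection, stressed by Sugihara et al. [25]. By the embedding theorems of Takens [26] and Stark [24], a finite window of the response generically determines the entire state, driver included. Conditional independence therefore holds in both directions, and a consistent estimator of the NCCCO tends to zero in both. Yet conditional dependence statistics often find the right direction in simulations [18].

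This paper proves that the scheme of [6] overcomes the objection for a class of systems. In the deterministic setting the scheme does not converge to the NCCCO, and its limiting error reveals the direction. We use Matérn kernels of equal smoothness and records that are embeddings. Our main result assumes a driver with an SRB measure, which may be fractal and nonuniformly hyperbolic, and a response with a continuous positive conditional density. As the parameter vanishes, the backward correlation tends to 0. The forward correlation stays positive, and it is close to 1 at large lags. We also treat records that both embed the whole system, and an open family of one-way Anosov couplings for which no density is assumed. Under exponential mixing the conclusions hold for a single trajectory, with the parameter schedule of [6].

The mechanism is the following. On a manifold of dimension $d$, a Matérn kernel of smoothness $\nu$ induces the Sobolev norm of order $\nu+d/2$. The driver's record has the smaller dimension, so the same penalty resolves finer features of the driver in that record than in the record of the response. The dynamics magnifies these features until they become visible in the future of the response.

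The direction of coupling is known to be accessible by other means. Cross mapping [25], analyzed rigorously in [8], asks which record is a function of the other. The idea that unequal dimensions produce an asymmetry between driver and response appears in [15,19]. See [5] for a recent survey, [17] for delay coordinates in stochastic systems, and [27] for kernel Granger tests. We know of no earlier theorem in which a conditional dependence statistic separates the two directions although conditional independence holds in both.

Section 2 gives the background and the main results. Section 3 treats responses without a density. The proofs are in Section 4, and Section 5 concludes. Two auxiliary lemmas are proved in Appendix A.

## 2. Theoretical background and main results

### 2.1. Brief review of conditional kernel CCA

All random vectors are defined on one probability space $(M,\mu)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. We put $\bar g=g-\int g\,d\mu$, and $L^2_0$ denotes the subspace of centered functions. For operators, $\|\cdot\|$ is the operator norm.

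Let $X$ be a random vector equipped with a bounded kernel $k_X$, with reproducing kernel Hilbert space $\mathcal H_X$. Define $J_X:\mathcal H_X\to L^2_0$ by $J_Xf=\overline{f(X)}$. The cross-covariance operator is $\mathbf\Sigma_{YX}=J_Y^*J_X$. For $\varepsilon>0$, set

$$\mathbf V^\varepsilon_{YX}=(\mathbf\Sigma_{YY}+\varepsilon I)^{-1/2}\mathbf\Sigma_{YX}(\mathbf\Sigma_{XX}+\varepsilon I)^{-1/2},$$

$$\rho_\varepsilon(X,Y|Z)=\big\|\mathbf V^\varepsilon_{YX}-\mathbf V^\varepsilon_{YZ}\mathbf V^\varepsilon_{ZX}\big\|.\tag{2.1}$$

This number lies in $[0,1]$, by (4.1) below. Replacing $\mu$ by the empirical distribution of $m$ triples gives $\widehat\rho_\varepsilon(X,Y|Z)$, the optimal value of the algorithm in [6, Eq. (2.5)]. The unregularized counterpart of the operator in (2.1) is the NCCCO $\mathbf V_{YX|Z}$. If $\mathcal H_Z$ is dense in $L^2$ of the law of $Z$, it vanishes whenever $X$ and $Y$ are conditionally independent given $Z$ [12].

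We fix $\nu>0$ and use Matérn kernels of smoothness $\nu$, with arbitrary fixed length scales. On $\mathbb R^n$ the associated space is $H^{\nu+n/2}(\mathbb R^n)$, up to equivalence of norms. The case $\nu=1/2$ is the Laplace kernel.

### 2.2. Coupled systems and their records

Let $M$ be a closed manifold, that is, a smooth compact manifold without boundary. Let $T:M\to M$ be a $C^\infty$ local diffeomorphism preserving the probability measure $\mu$. We observe two stationary series

$$U_t=\Phi\circ T^t,\qquad W_t=\Psi\circ T^t,$$

where $\Phi$ and $\Psi$ are smooth maps into Euclidean spaces. In applications, $U_t$ and $W_t$ are delay vectors made of consecutive measurements of two subsystems. Each series keeps the same kernel at all times. For an integer lag $\tau\ge1$, define

$$\rho^{U\to W}_{\varepsilon,\tau}=\rho_\varepsilon(U_0,W_\tau|W_0),\qquad \rho^{W\to U}_{\varepsilon,\tau}=\rho_\varepsilon(W_0,U_\tau|U_0).$$

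The first assumption describes one-way coupling with records long enough to be embeddings.

**Embedding Assumption (EA).** *$M=M_0\times N$, with closed manifolds of dimensions $d,q\ge1$, and $T(x,y)=(F(x),G(x,y))$. Let $\mu_0$ be the law of $x$. The map $\Phi$ depends only on $x$. For some open set $O\supset\operatorname{supp}\mu_0$, the map $\Phi$ embeds $O$ and the map $\Psi$ embeds $O\times N$.*

The second says that the response retains freedom of its own.

**Density Assumption (DA).** *$d\mu=p(x,y)\,d\mu_0(x)\,dy$, where $dy$ is a Riemannian volume on $N$ and $p$ is continuous and positive.*

The third is the only property of chaos that we use.

**Stretching Assumption (SA) for $(F,\mu_0)$.** *There are a random $C^\infty$ curve $\Gamma:[-1,1]\to M_0$ and a random parameter $t\in(-1,1)$ with the following properties. The point $\Gamma(t)$ has law $\mu_0$. Given $\Gamma$, the parameter $t$ has a density $h_\Gamma$. Finally, $|(F^\tau\circ\Gamma)'(t)|\to\infty$ in probability as $\tau\to\infty$.*

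**Remark 1.** SA holds for every SRB measure of a $C^\infty$ diffeomorphism. By this we mean an invariant measure with a positive Lyapunov exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds. Indeed, local unstable manifolds are $C^\infty$ discs depending measurably on the point [20]. Fubini's theorem slices them into curves, whose tangent vectors grow exponentially. SA also holds for an expanding map with an absolutely continuous invariant measure.

If every $G(x,\cdot)$ preserves volume, then the product of any $F$-invariant $\mu_0$ with normalized volume satisfies DA. Suppose instead that $F$ is invertible, $N$ is connected, and the maps $G(x,\cdot)$ are uniformly expanding. Push normalized volume forward from the fiber over $F^{-n}x$ to the fiber over $x$. The resulting densities converge uniformly to a positive limit $p(x,\cdot)$ (see [1]), which defines an invariant measure satisfying DA.

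### 2.3. Analysis of the two directions

Under EA, $W_\tau$ is a function of $W_0$, and $U_\tau$ is a function of $U_0$. Hence

$$\mathbf V_{W_\tau U_0|W_0}=0\qquad\text{and}\qquad \mathbf V_{U_\tau W_0|U_0}=0 .$$

The regularized correlations behave differently.

**Theorem 1.** *Assume EA and DA. Then*

$$\lim_{\varepsilon\to0}\ \sup_{\tau\ge1}\ \rho^{W\to U}_{\varepsilon,\tau}=0.\tag{2.2}$$

*If $(F,\mu_0)$ also satisfies SA, then*

$$\liminf_{\varepsilon\to0}\rho^{U\to W}_{\varepsilon,\tau}>0\quad\text{for every }\tau\ge1,\tag{2.3}$$

$$\lim_{\tau\to\infty}\ \liminf_{\varepsilon\to0}\ \rho^{U\to W}_{\varepsilon,\tau}=1.\tag{2.4}$$

If the two series are independent, both correlations are identically zero. The next theorem covers the situation expected under mutual coupling, in which each record embeds the whole system.

**Theorem 2.** *Suppose that $\Phi$ and $\Psi$ both embed a neighborhood of $\operatorname{supp}\mu$ in $M$, and that $(T,\mu)$ satisfies SA. Then there is $c<1$ such that, for every $\tau\ge1$ and in either direction,*

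$$0<\liminf_{\varepsilon\to0}\rho_{\varepsilon,\tau}\le\sup_{\varepsilon>0}\rho_{\varepsilon,\tau}\le c .$$

**Remark 2.** DA cannot simply be dropped from Theorem 1. Suppose that EA and SA hold, but that $\mu$ is carried by an invariant smooth graph over $M_0$, so that the response is synchronized with the driver. Then Theorem 2 applies on this graph, and (2.2) fails.

**Remark 3.** There is no conflict with the consistency theorem of [6], because $\mathbf V_{W_\tau W_0}$ is not compact here. The use of a common parameter matters. If the conditioning variable is given its own parameter $\varepsilon'$, then (4.1), (4.3) and (4.5) bound both correlations by $C_\tau\sqrt{\varepsilon'/\varepsilon}$. Thus $\varepsilon'=o(\varepsilon)$ restores convergence to the population value, and both limits become zero.

We turn to data. Let $\widehat\rho^{\,U\to W}_{\varepsilon,\tau}$ be computed from the triples $(U_t,W_{t+\tau},W_t)$, $1\le t\le m$, of one stationary trajectory. Define $\widehat\rho^{\,W\to U}_{\varepsilon,\tau}$ likewise.

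**Theorem 3.** *Suppose that, for some $c>0$ and all Lipschitz functions $\phi,\psi$ on $M$,*

$$|\mathrm{Cov}(\phi,\psi\circ T^n)|\le Ce^{-cn}\|\phi\|_{\rm Lip}\|\psi\|_{\rm Lip}.\tag{2.5}$$

*Then, in either direction and for all $0<\varepsilon\le1$ and $\tau,m\ge1$,*

$$\mathbb E\,|\widehat\rho_{\varepsilon,\tau}-\rho_{\varepsilon,\tau}|\le C'\varepsilon^{-3/2}\sqrt{\tau/m}.$$

*In particular, take $\varepsilon_m=m^{-\theta}$ with $0<\theta<1/3$. If EA, DA and SA also hold, then for every fixed $\tau\ge1$,*

$$\mathbb P\big(\widehat\rho^{\,U\to W}_{\varepsilon_m,\tau}>\widehat\rho^{\,W\to U}_{\varepsilon_m,\tau}\big)\to1 .$$

**Example.** Let $F(x_1,x_2)=(1-a_1x_1^2+x_2,\ a_2x_1)$ be the Hénon map. For a set of parameters of positive measure it has an SRB measure $\mu_0$ with exponential decay of correlations [2,3]. Extend $F$ from a large disc to a diffeomorphism of the sphere, and extend $x_1$ smoothly. Let $F$ drive the circle map

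$$y_{t+1}=2y_t+\sigma x_{1,t}\pmod 1,\qquad 0<|\sigma|<1/4 .$$

Let $U_t$ consist of three consecutive values of $x_{1,t}$, and $W_t$ of three consecutive values of $e^{2\pi iy_t}$. Near the attractor $|x_1|<2$, so $W_t$ smoothly determines $y_t$, $x_{1,t}$ and $x_{1,t+1}$, and hence the state. Thus EA, DA and SA hold for $\mu=\mu_0\times dy$.

The covariance in (2.5) differs by $O(2^{-n})$ from the corresponding covariance of the fiber averages under $F$, so (2.5) holds too. The algorithm of [6] therefore finds the direction with probability tending to one, however small the fixed coupling $\sigma$ is.

## 3. Extension to singular responses

An invertible response that does not preserve volume typically has singular conditional laws, so DA fails. The zero–one law persists on an open family of such systems, with a lag that grows logarithmically.

Let $A$ be a hyperbolic automorphism of $\mathbb T^2$ with spectral radius $\lambda>1$. Fix $b$ with

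$$\frac1{2\nu+4}<b<\frac1{2\nu+2},\qquad\text{and put}\qquad \tau_\varepsilon=\Big\lfloor \frac{b\log(1/\varepsilon)}{\log\lambda}\Big\rfloor .$$

**Theorem 4.** *There is a $C^1$ neighborhood of $A\times A$, depending on $\nu$ and $b$, with the following property. Let $T(x,y)=(F(x),G(x,y))$ be a $C^\infty$ map in it, let $\mu$ be its SRB measure, and assume EA. Then*

$$\lim_{\varepsilon\to0}\ \sup_{\tau\ge1}\rho^{W\to U}_{\varepsilon,\tau}=0,\qquad \lim_{\varepsilon\to0}\rho^{U\to W}_{\varepsilon,\tau_\varepsilon}=1 .$$

In this family, EA holds for generic $G$ and generic scalar measurements of $x$ and of $y$, with windows of length at least nine [24,26]. Condition (2.5) always holds [4]. By Theorem 3, the two empirical correlations with parameter $\varepsilon_m=m^{-\theta}$, $0<\theta<1/3$, and lag $\tau_{\varepsilon_m}$ converge in probability to 0 and 1.

## 4. Proof of main results

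Constants denoted by $C$ may change from line to line. They do not depend on $\varepsilon$, $m$ or $\tau$ unless this is indicated.

### 4.1. Proof of Theorem 1

We first transfer the problem to $L^2_0$. Put

$$S_X=J_X(\mathbf\Sigma_{XX}+\varepsilon I)^{-1/2},\qquad R_X=S_XS_X^*,\qquad |u|_X=\inf\{\|f\|_{\mathcal H_X}:J_Xf=u\}.$$

Then $0\le R_X\le I$. Both $S_X$ and $R_X^{1/2}$ map the unit ball onto

$$\mathcal B_X=\{u\in L^2_0:\ \|u\|^2+\varepsilon|u|_X^2\le1\}.$$

The operator in (2.1) equals $S_Y^*(I-R_Z)S_X$. Hence

$$\rho_\varepsilon(X,Y|Z)=\|R_Y^{1/2}(I-R_Z)R_X^{1/2}\|=\sup_{u\in\mathcal B_X,\,v\in\mathcal B_Y}\langle v,(I-R_Z)u\rangle,\tag{4.1}$$

$$\|R_Xu\|\le\|R_X^{1/2}u\|=\sup_{w\in\mathcal B_X}\langle u,w\rangle.\tag{4.2}$$

Since $(I-R_X)J_X=\varepsilon J_X(\mathbf\Sigma_{XX}+\varepsilon I)^{-1}$, we have

$$\|(I-R_X)J_Xf\|^2=\varepsilon\big\langle f,\varepsilon\mathbf\Sigma_{XX}(\mathbf\Sigma_{XX}+\varepsilon I)^{-2}f\big\rangle_{\mathcal H_X},\qquad \|(I-R_X)u\|\le\tfrac12\sqrt\varepsilon\,|u|_X.\tag{4.3}$$

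Replace the three factors of the operator in (4.1) by $I$ one at a time, and use $1-\sqrt r\le1-r$ on $[0,1]$. This gives, for every $u\in L^2_0$,

$$\big(1-\rho_\varepsilon(X,Y|Z)\big)\|u\|\le\|(I-R_X)u\|+\|(I-R_Y)u\|+\|R_Zu\|.\tag{4.4}$$

By the Sobolev trace theorem, restriction from $\mathbb R^n$ to a smooth submanifold of dimension $j$ maps $H^{\nu+n/2}$ locally onto $H^{\nu+j/2}$, with a bounded linear right inverse (see [13]). Set

$$s=\nu+d/2,\qquad s'=\nu+(d+q)/2 .$$

Using a cutoff in $O$, we obtain from EA that, for $u\in L^2_0$,

$$|u|_{U_0}\asymp\inf\|g\|_{H^s(M_0)},\qquad |u|_{W_0}\asymp\inf\|g\|_{H^{s'}(M)},\tag{4.5}$$

where the infima are over the functions $g$ equal to $u$ $\mu$-almost everywhere. Invariance of $\mu$ gives $|u\circ T^\tau|_{W_\tau}=|u|_{W_0}$, and likewise for $U$. Composition with $T$ or $F$ is bounded on each Sobolev space, since these maps are local diffeomorphisms.

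The first lemma holds for an arbitrary measure $\mu_0$.

**Lemma 1.** *Under EA,*

$$\sup\big\{\|(I-R_{U_0})\bar g\|:\ \sqrt\varepsilon\,\|g\|_{H^{s'}(M_0)}\le1\big\}\to0\qquad(\varepsilon\to0).$$

**Proof.** Let $\mathcal E:H^s(M_0)\to\mathcal H_{U_0}$ be a bounded extension operator, so that $J_{U_0}\mathcal Eg=\bar g$. Since $s'>s$, Rellich's theorem places all the elements $f=\sqrt\varepsilon\,\mathcal Eg$ in one compact set. With $\mathbf\Sigma=\mathbf\Sigma_{U_0U_0}$, (4.3) gives

$$\|(I-R_{U_0})\bar g\|^2=\langle f,\varepsilon\mathbf\Sigma(\mathbf\Sigma+\varepsilon I)^{-2}f\rangle_{\mathcal H_{U_0}} .$$

The function $\varepsilon z/(z+\varepsilon)^2$ is at most $1/4$ and tends to zero for every $z\ge0$. Thus the operators on the right tend to zero strongly, and hence uniformly on compact sets. □

Let $P$ denote conditional expectation given $x$.

**Lemma 2.** *Assume EA and DA, and let $0<\delta<1$. There is $C_\delta$ such that, for every $\varepsilon$ and every $w\in\mathcal B_{W_0}$, some $g\in H^{s'}(M_0)$ satisfies*

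$$\|Pw-g\|\le\delta,\qquad \sqrt\varepsilon\,\|g\|_{H^{s'}(M_0)}\le C_\delta .$$

**Proof.** By (4.5), $w$ has a representative with $\sqrt\varepsilon\|w\|_{H^{s'}(M)}\le C$. Choose a smooth $\tilde p$ with $|\tilde p-p|\le\delta p$, and put $g(x)=\int_Nw(x,y)\tilde p(x,y)\,dy$. Then $|g-Pw|\le\delta P|w|$, which gives the first bound.

The map $w\mapsto g$ is bounded from $H^j(M)$ to $H^j(M_0)$ for every integer $j\ge0$, by differentiation under the integral. Interpolation gives the second bound. □

The main step is to find a function that is cheap at level $\varepsilon$ and becomes almost orthogonal to all cheap functions after a number of iterations independent of $\varepsilon$.

**Lemma 3.** *Let $(F,\mu_0)$ satisfy SA on a closed manifold $M_0$ of dimension $d$. Let $\gamma,\eta>0$ and $H=H^{\gamma+d/2}(M_0)$. There is $\tau_0$ with the following property. For each $\tau\ge\tau_0$ and all $\varepsilon<\varepsilon_0(\tau)$, there is $\phi\in H$ such that*

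$$\|\phi\|=1,\qquad \sqrt\varepsilon\,\|\phi\|_H\le\eta,$$

$$|\langle\phi\circ F^\tau,g\rangle|\le\eta\big(\|g\|+\sqrt\varepsilon\,\|g\|_H\big)\qquad\text{for all }g\in H.\tag{4.6}$$

**Proof.** Fix an integer $k>\gamma$. The proof uses positive constants $K,\beta,L,\vartheta,\Lambda$, with $\vartheta<1$. They will be chosen in this order, independently of $\tau$ and $\varepsilon$.

*Step 1: good points.* Given $\tau$ and $\ell_0>0$, call $(\Gamma,t)$ good if the following hold.

(a) $\|\Gamma\|_{C^k}\le L$ and $[t-2\ell_0,t+2\ell_0]\subset[-1,1]$.

(b) For every $\ell\le\ell_0$, the set $D=\{t'\in[t-\ell,t+\ell]:h_\Gamma(t')\ge h_\Gamma(t)/2\}$ has length at least $\ell$.

(c) $\operatorname{dist}(F^\tau\Gamma(t),F^\tau\Gamma(t'))\ge\Lambda|t-t'|$ whenever $|t-t'|\le2\ell_0$.

Choose $L$ so that $\mathbb P(\|\Gamma\|_{C^k}>L)\le\beta/3$. By SA, there is $\tau_0=\tau_0(\beta,\Lambda)$ such that

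$$\mathbb P\big(|(F^\tau\circ\Gamma)'(t)|\le\Lambda\big)\le\beta/3\qquad(\tau\ge\tau_0).$$

Fix such a $\tau$. By the Lebesgue density theorem and the definition of the derivative, we can choose $\ell_0$ so small that $(\Gamma,t)$ is good with probability at least $1-\beta$.

Let $\mu_*$ be the law of $F^\tau\Gamma(t)$ restricted to the complementary event. Its total mass is at most $\beta$.

*Step 2: the function.* Apply Lemma 6 of Appendix A with $\kappa=K\varepsilon$. We obtain a ball $B(z,r)$, with $r\to0$ as $\varepsilon\to0$, such that

$$\frac{K\varepsilon}{C}\le r^{2\gamma}\mu_0(B(z,r/4))\le r^{2\gamma}\mu_0(B(z,r))\le K\varepsilon,\qquad \mu_*(B(z,r/2))\le C\beta\,\mu_0(B(z,r/4)).\tag{4.7}$$

Let $\phi$ be a rescaled smooth bump with values in $[0,1]$, equal to 1 on $B(z,r/4)$ and supported in $B(z,r/2)$. Scaling gives $\|\phi\|_H^2\le Cr^{-2\gamma}$. Hence

$$\varepsilon\|\phi\|_H^2\le (C/K)\|\phi\|^2,\qquad \int\phi^2\,d\mu_*\le C\beta\|\phi\|^2.\tag{4.8}$$

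*Step 3: a pointwise bound.* Put $\ell=\vartheta r$, and take $\varepsilon$ so small that $\ell\le\ell_0$. Let $g\in H$. Cut its Fourier transform in local charts at frequency $1/\ell$. The Cauchy–Schwarz inequality gives $g=g_1+g_2$ with

$$\|g_1\|_\infty\le C\ell^\gamma\|g\|_H,\qquad \|g_2\|_{C^k}\le C\ell^{\gamma-k}\|g\|_H .$$

Let $(\Gamma,t)$ be good. By (a) and Taylor's formula, $g\circ\Gamma$ is within $C_L\ell^\gamma\|g\|_H$ of a polynomial $Q$ of degree less than $k$ on $[t-\ell,t+\ell]$. The Remez inequality gives $|Q(t)|^2\le C\ell^{-1}\int_D|Q|^2$ for the set $D$ in (b). Therefore

$$h_\Gamma(t)|g(\Gamma(t))|^2\le\frac C\ell\int_{t-\ell}^{t+\ell}|g\circ\Gamma|^2h_\Gamma\,dt'+C_L\ell^{2\gamma}\|g\|_H^2\,h_\Gamma(t).\tag{4.9}$$

*Step 4: stretching.* Let $E_\Gamma$ be the set of parameters $t$ for which $(\Gamma,t)$ is good and $F^\tau\Gamma(t)\in B(z,r/2)$. By (c), its intersection with any interval of length $2\ell$ has diameter at most $r/\Lambda$.

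Integrate (4.9) over $E_\Gamma$, exchange the two integrals, and average over $\Gamma$. Since $F^\tau\Gamma(t)$ has law $\mu_0$, (4.7) yields

$$\mathbb E\big[|g(\Gamma(t))|^2\,\mathbf 1_{t\in E_\Gamma}\big]\le\frac{C}{\Lambda\vartheta}\|g\|^2+C_L\vartheta^{2\gamma}K\varepsilon\|g\|_H^2 .$$

Now split $\langle\phi\circ F^\tau,g\rangle=\mathbb E[\phi(F^\tau\Gamma(t))\,g(\Gamma(t))]$ according to whether $(\Gamma,t)$ is good. The Cauchy–Schwarz inequality and (4.8) give

$$\frac{|\langle\phi\circ F^\tau,g\rangle|}{\|\phi\|}\le\Big(\sqrt{C\beta}+\sqrt{C/(\Lambda\vartheta)}\Big)\|g\|+\sqrt{C_L\vartheta^{2\gamma}K}\ \sqrt\varepsilon\,\|g\|_H .$$

Choose $K$ large and $\beta$ small, which fixes $L$. Then choose $\vartheta$ small and $\Lambda$ large. Dividing $\phi$ by $\|\phi\|$ finishes the proof. □

**Proof of Theorem 1.** Every $v\in\mathcal B_{U_\tau}$ is a function of $x$, and $R_{U_0}$ commutes with $P$. By (4.1),

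$$\sup_\tau\rho^{W\to U}_{\varepsilon,\tau}\le\sup_{w\in\mathcal B_{W_0}}\|(I-R_{U_0})Pw\|.\tag{4.10}$$

The function $Pw$ is centered, so the function $g$ of Lemma 2 satisfies $\|Pw-\bar g\|\le\delta$. By Lemma 1, the upper limit of (4.10) is at most $\delta$. Since $\delta$ is arbitrary, (2.2) follows.

Now assume SA. Apply Lemma 3 with $\gamma=\nu+q/2$, so that $H=H^{s'}(M_0)$. Fix $\tau\ge\tau_0$ and put $u=\bar\phi\circ F^\tau$. Taking $g=1$ in (4.6) shows that $\|u\|^2\ge1-4\eta^2$ for small $\varepsilon$. We bound the three terms in (4.4).

First, $\sqrt\varepsilon\|u\|_{H^{s'}(M_0)}\le C_\tau$. Lemma 1 gives $\|(I-R_{U_0})u\|\to0$.

Second, $|u|_{W_\tau}=|\bar\phi|_{W_0}\le C\|\phi\|_H$. By (4.3), $\|(I-R_{W_\tau})u\|\le C\eta$, with $C$ independent of $\tau$.

Third, $\langle u,w\rangle=\langle\phi\circ F^\tau,Pw\rangle$ for $w\in\mathcal B_{W_0}$. Lemma 2, (4.6) and (4.2) give

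$$\|R_{W_0}u\|\le\|R_{W_0}^{1/2}u\|\le\delta+\eta(2+C_\delta).\tag{4.11}$$

Choose $\delta$ small, and then $\eta$ small. Inequality (4.4) proves (2.4).

For (2.3), fix $\delta$ and $\eta$ so that $4\eta^2\le1/4$ and the right side of (4.11) is at most $1/2$. Given any $\tau\ge1$, carry out the construction at the lag $\tau_1=\max(\tau,\tau_0)$. The resulting function satisfies $\langle u,(I-R_{W_0})u\rangle\ge1/2$.

Moreover, $u=(\bar\phi\circ F^{\tau_1-\tau})\circ F^\tau$. Hence $u/C_\tau$ belongs to both $\mathcal B_{U_0}$ and $\mathcal B_{W_\tau}$, for a constant $C_\tau$ independent of $\varepsilon$. By (4.1), $\rho^{U\to W}_{\varepsilon,\tau}\ge1/(2C_\tau^2)$ for all small $\varepsilon$. □

### 4.2. Proof of Theorem 2

Here $|\cdot|_{U_0}$ and $|\cdot|_{W_0}$ are both equivalent to the quotient norm of $H^{\nu+\dim M/2}(M)$. For $u\in\mathcal B_{U_0}$, (4.3) gives

$$\|(I-R_{W_0})u\|\le\min\Big\{\|u\|,\ C\sqrt{1-\|u\|^2}\Big\}\le\frac{C}{\sqrt{1+C^2}} .$$

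With (4.1), this proves the upper bound.

For the lower bound, apply Lemma 3 to $(T,\mu)$ with $\gamma=\nu$, at the lag $\tau_1=\max(\tau,\tau_0)$. The function $u=\bar\phi\circ T^{\tau_1}$ satisfies $\|u\|^2\ge1-4\eta^2$. By (4.2) and (4.6), it also satisfies $\|R_{W_0}^{1/2}u\|\le C\eta$. Thus $\langle u,(I-R_{W_0})u\rangle\ge1/2$ for a small fixed $\eta$.

As before, $u/C_\tau\in\mathcal B_{U_0}\cap\mathcal B_{W_\tau}$, and (4.1) gives the claim. The other direction follows by exchanging $U$ and $W$. □

### 4.3. Proof of Theorem 3

Let $\Delta$ be the largest operator norm error among the empirical covariance and cross-covariance operators of the triple. For positive operators $S$ and $S'$, the formula

$$(S+\varepsilon I)^{-1/2}=\frac1\pi\int_0^\infty z^{-1/2}\big(S+(\varepsilon+z)I\big)^{-1}dz$$

and the resolvent identity give

$$\|(S+\varepsilon I)^{-1/2}-(S'+\varepsilon I)^{-1/2}\|\le\tfrac12\varepsilon^{-3/2}\|S-S'\| .$$

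For both the true and the empirical distribution, $\|\mathbf\Sigma_{YX}(\mathbf\Sigma_{XX}+\varepsilon I)^{-1/2}\|\le\|J_Y\|\le C$ and $\|\mathbf V^\varepsilon_{YX}\|\le1$. Replacing factors one at a time, as in [6,11], we obtain

$$|\widehat\rho_{\varepsilon,\tau}-\rho_{\varepsilon,\tau}|\le C\varepsilon^{-3/2}\Delta .$$

To bound $\Delta$, it suffices to control time averages of the Hilbert-valued functions $k_X(\cdot,X)$ and $k_Y(\cdot,Y)\otimes k_X(\cdot,X)$, where $X$ and $Y$ range over the triple. Let $\xi$ be one of them. As a function on $M$, it is bounded by $C$. It is also Hölder, with a fixed exponent $\alpha>0$ and a constant at most $C^\tau$.

Approximate $\xi$ by $\sum_i\xi(z_i)\chi_i$, where $(\chi_i)$ is a partition of unity at scale $r$. There are $O(r^{-\dim M})$ functions $\chi_i$, each of Lipschitz norm $O(1/r)$. By (2.5),

$$|\mathbb E\langle\bar\xi,\bar\xi\circ T^n\rangle|\le C^\tau r^\alpha+Cr^{-2\dim M-2}e^{-cn}.$$

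Take $r=e^{-c'n}$ with a small $c'>0$. The left side is then at most $\min\{C,C^\tau e^{-c''n}\}$ for some $c''>0$. Its sum over $n$ is at most $C\tau$.

The time average of $\xi$ therefore has mean squared error at most $C\tau/m$. Hence $\mathbb E\Delta\le C\sqrt{\tau/m}$, which proves the estimate. The last assertion follows from (2.2) and (2.3). □

### 4.4. Proof of Theorem 4

Now $s=\nu+1$ and $s'=\nu+2$. Fix

$$\frac1{2s'}<b_1<b_2<b<b_3<\frac1{2s},$$

and let $\delta>0$ be small compared with all these gaps. We use the following standard facts about maps $T$ sufficiently $C^1$-close to $A\times A$ [4,16].

By structural stability, a homeomorphism $\Theta$ close to the identity conjugates $A\times A$ to $T$. Likewise, a homeomorphism $\Theta_0$ conjugates $A$ to $F$. The first component of $\Theta(x,y)$ is $\Theta_0(x)$, because the $F$-orbits of these two points stay close for all time and $F$ is expansive.

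Under each of these maps, two points at distance $r$ separate, in forward or backward time, after $(1+O(\delta))\log(1/r)/\log\lambda+O(1)$ steps. Hence $\Theta^{\pm1}$ and $\Theta_0^{\pm1}$ are Hölder with exponent $1-O(\delta)$.

Take a generating Markov partition of $A$ into parallelograms, and transport its square by $\Theta$. This codes $T$ by pairs of sequences from a mixing subshift of finite type. The first sequence codes $x$. Let $\mathcal F_n$ be generated by both sequences on $[-n,n]$, and $\mathcal G_n$ by the first sequence on $[-n,n]$. Their atoms are images under $\Theta$ and $\Theta_0$ of boxes with sides comparable to $\lambda^{-n}$.

The SRB measure is the Gibbs measure of the Hölder potential $-\log J^u$, where $J^u$ is the unstable Jacobian. This potential has pressure zero and is within $\delta$ of $-2\log\lambda$. Each atom of $\mathcal F_n$ therefore has mass $\lambda^{-(4+O(\delta))n}$, up to constants. It follows that, up to constants and uniformly in the centers,

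$$\mu(B(z,r))=r^{4+O(\delta)},\qquad \mu_0(B(x,r))=r^{2+O(\delta)}.\tag{4.12}$$

Below, $\lesssim$ denotes inequality up to a factor $C\varepsilon^{-O(\delta)}$. Put $n=\lfloor b_2\log(1/\varepsilon)/\log\lambda\rfloor$ and $\tau=\tau_\varepsilon$.

**Lemma 4.** *As $\varepsilon\to0$, $\ \sup_{w\in\mathcal B_{W_0}}\|w-\mathbb E[w|\mathcal F_n]\|\to0$.*

**Proof.** Choose a representative with $\varepsilon\|w\|^2_{H^{s'}}\le C$. Divide $\mathbb T^4$ into cubes $B$ of side $r\asymp\varepsilon^{b_1}$. The Bramble–Hilbert lemma [9] and the Sobolev embedding provide polynomials $Q_B$ of bounded degree such that

$$\sum_B\sup_{2B}|w-Q_B|^2\le Cr^{2\nu}\|w\|^2_{H^{s'}} .$$

By (4.12),

$$\sum_B\mu(2B)\sup_{2B}|w-Q_B|^2\lesssim\varepsilon^{2s'b_1-1}.\tag{4.13}$$

A polynomial of bounded degree exceeds in modulus a fixed fraction of its maximum over $2B$ on some ball in $B$ of radius comparable to $r$. Using (4.12) again, and then (4.13), we get

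$$\sum_B\mu(2B)\sup_{2B}|Q_B|^2\lesssim\sum_B\int_B|Q_B|^2d\mu\le C .$$

Each atom of $\mathcal F_n$ has diameter $\lesssim\varepsilon^{b_2}$, so it lies in some $2B$. By Markov's inequality for polynomials, the oscillation of $Q_B$ on that atom is $\lesssim\varepsilon^{b_2-b_1}\sup_{2B}|Q_B|$. Summing over the atoms gives

$$\|w-\mathbb E[w|\mathcal F_n]\|^2\lesssim\varepsilon^{2s'b_1-1}+\varepsilon^{2(b_2-b_1)} .$$

This tends to zero when $\delta$ is small. □

**Lemma 5.** *As $\varepsilon\to0$, $\ \|(I-R_{U_0})u\|\to0$ uniformly over centered $\mathcal G_\tau$-measurable functions with $\|u\|\le1$.*

**Proof.** Put $r=\varepsilon^b$ and $\ell=\varepsilon^{b_3}$. Let $u_E$ be the value of $u$ on the atom $E$. By (4.12), $\sum_Eu_E^2\lesssim r^{-2}$. Each atom has area $\lesssim r^2$, so $\int u^2dx\lesssim1$.

Let $g$ be the convolution of $u$ with a smooth mollifier of radius $\ell$. Then

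$$\varepsilon\|g\|_{H^s}^2\lesssim\varepsilon^{1-2sb_3}.$$

Let $E^*$ be the $\ell$-neighborhood of $\partial E$. We have $|u-g|^2\le4\sum_Eu_E^2\mathbf 1_{E^*}$. The boundary $\partial E$ is the image under $\Theta_0$ of $O(r/\ell)$ segments of length $\ell$. Thus (4.12) gives $\mu_0(E^*)\lesssim r\ell$, and

$$\|u-g\|^2\lesssim\ell/r=\varepsilon^{b_3-b}.$$

By (4.3) and (4.5), $\|(I-R_{U_0})u\|\le\|u-g\|+C\sqrt\varepsilon\|g\|_{H^s}$. This tends to zero when $\delta$ is small. □

**Proof of Theorem 4.** Let $w\in\mathcal B_{W_0}$. By Lemma 4, it is within $o(1)$ of the function $w'=\mathbb E[w|\mathcal F_n]$. Both $n$ and $\tau-n$ are comparable to $\log(1/\varepsilon)$. By Lemma 7 of Appendix A, $Pw'$ is within $o(1)$ of $\mathbb E[w'|\mathcal G_\tau]$. All errors are uniform in $w$. Lemma 5 and (4.10) prove the first limit.

For the second, fix a centered $\mathcal G_0$-measurable function $\phi$ with $\|\phi\|=1$, and put $u=\phi\circ F^\tau$. Lemma 5 gives $\|(I-R_{U_0})u\|\to0$.

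By stationarity, $\|(I-R_{W_\tau})u\|=\|(I-R_{W_0})\phi\|$. This tends to zero by (4.3), since $\phi$ is fixed and smooth functions are dense in $L^2(\mu)$.

Finally, Gibbs measures are $\psi$-mixing [4]. That is, $\mu(E\cap E')/(\mu(E)\mu(E'))\to1$ uniformly over cylinders $E,E'$ as the gap between their ranges grows. Hence $\|\mathbb E[u|\mathcal F_n]\|\to0$. Lemma 4 and (4.2) now give $\|R_{W_0}u\|\to0$, and (4.4) completes the proof. □

## 5. Conclusions

For embedded deterministic systems, the population NCCCO carries no information about the direction of coupling. Its regularization with one Tikhonov parameter and Matérn kernels of equal smoothness can retain that information. We proved this for SRB drivers whose response has a continuous positive conditional density, and for small one-way perturbations of two identical toral automorphisms. In both cases, exponential mixing makes the direction recoverable from one trajectory.

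The results have definite limits. They do not cover general dissipative responses, such as one Hénon map driven by another, and Remark 2 shows that some condition against synchronization is needed. They do not cover Gaussian kernels or measurement noise. They concern two subsystems, and they do not exclude that an unobserved common driver produces the same pattern. Finally, Theorem 1 gives no rate in $\varepsilon$, so the sample size needed at a given coupling strength remains open.

## Appendix A

The first lemma finds a ball of prescribed weighted mass without any doubling assumption on the measure.

**Lemma 6.** *Let $\mu_0$ be a probability measure on a closed Riemannian manifold, and let $\gamma>0$. Let $\mu_*$ be a measure of total mass at most $\beta$. For all small $\kappa>0$ there is a ball $B(z,r)$ such that*

$$\kappa/C\le r^{2\gamma}\mu_0(B(z,r/4))\le r^{2\gamma}\mu_0(B(z,r))\le\kappa,\qquad \mu_*(B(z,r/2))\le C\beta\,\mu_0(B(z,r/4)).$$

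*The constant $C$ depends only on the manifold and $\gamma$, and $r\to0$ as $\kappa\to0$.*

**Proof.** Put $r(z)=\sup\{r:r^{2\gamma}\mu_0(B(z,r))\le\kappa\}$. This function is 1-Lipschitz and at least $\kappa^{1/(2\gamma)}$. By compactness, it tends to zero uniformly on $\operatorname{supp}\mu_0$ as $\kappa\to0$. For the open and closed balls of this radius,

$$\mu_0(B(z,r(z)))\le\kappa\,r(z)^{-2\gamma}\le\mu_0(\overline B(z,r(z))).\tag{A.1}$$

Choose a maximal family of points $z_i\in\operatorname{supp}\mu_0$ for which the balls $B(z_i,r_i/20)$ are disjoint, where $r_i=r(z_i)$. By the Lipschitz property, the balls $B(z_i,r_i/4)$ cover the support. If two of the balls $B(z_i,r_i/2)$ meet, their radii differ by a factor of at most 3. By comparison of volumes, these balls have bounded overlap.

Go through the closed balls $\overline B(z_i,r_i)$ in order of increasing radius, and keep each one that is disjoint from those already kept. Every index $i$ can be attached to a kept index $j$ with $r_j\le r_i$ and $\operatorname{dist}(z_i,z_j)\le2r_i$.

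For given $j$ and $l\ge0$, comparison of volumes shows that at most $C$ attached indices satisfy $2^lr_j\le r_i<2^{l+1}r_j$. Summing over $l$ and using (A.1), we obtain

$$\sum_i\kappa r_i^{-2\gamma}\le C_1\sum_{j\ \rm kept}\kappa r_j^{-2\gamma}\le C_1 .$$

Discard the indices with $\mu_0(B(z_i,r_i/4))<\kappa r_i^{-2\gamma}/(2C_1)$. Their balls carry total mass at most $1/2$. The remaining indices therefore satisfy

$$\sum_i\mu_0(B(z_i,r_i/4))\ge\tfrac12,\qquad \sum_i\mu_*(B(z_i,r_i/2))\le C\beta .$$

One of them has all the required properties. □

The second lemma is a loss-of-memory estimate, proved by a method familiar from the study of factors of Gibbs measures [7].

**Lemma 7.** *Let $\Omega$ be a mixing two-sided subshift of finite type, and let $\mu$ be the Gibbs measure of a Hölder potential on $\Omega\times\Omega$. Define $\mathcal F_n$ and $\mathcal G_n$ as in Section 4.4. There is a sequence $\eta_l\to0$ such that, for all $n\ge\sqrt l$ and all $\mathcal F_n$-measurable $w$,*

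$$\big\|\mathbb E[w|\mathcal G_\infty]-\mathbb E[w|\mathcal G_{n+l}]\big\|\le\eta_l\|w\| .$$

**Proof.** Write the potential as $\sum_{k\ge0}\varphi_k$, where $\varphi_k$ depends on the sites $[-k,k]$ and $\|\varphi_k\|_\infty\le Ce^{-ck}$. Call the translates of the $\varphi_k$ *terms*. Call the two components of $[-n-l,n+l]\setminus[-n,n]$ *collars*.

Fix the first sequence on $[-n-l,n+l]$. Let $\zeta$ denote both sequences outside this interval, and let $\alpha$ denote the second sequence on $[-n,n]$. By the Dobrushin–Lanford–Ruelle equations [21], the conditional probability of $\alpha$ is proportional to a weight $\mathcal Z(\alpha,\zeta)$. This weight is the sum, over admissible fillings of the collars in the second sequence, of the exponential of the sum of all terms meeting $[-n-l,n+l]$.

Terms inside $[-n,n]$ contribute a factor depending only on $\alpha$. Put $j=\lfloor\sqrt l\rfloor$. The terms with $k>j$ that meet a collar have total size at most $C\sum_{k>j}(l+k)e^{-ck}=o(1)$ as $l\to\infty$. After deleting them, the sums over the two collars separate, because $n\ge j$.

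Choose $n_0$ so that any two admissible words can be joined across a gap of $n_0$ sites. Divide each collar into gaps of length $n_0$ alternating with blocks of length between $2j$ and $4j$, beginning and ending with a gap. Every remaining term that meets the collar either lies inside a block or meets exactly one gap. The terms meeting a given gap have total size at most $C$.

The sum over a collar is thus an entry of a product of matrices of two kinds. Each block contributes a positive diagonal matrix, and each gap contributes a matrix with entries in $[1/C,C]$. The number of gaps tends to infinity with $l$. By Birkhoff's contraction theorem [23], all cross-ratios of the entries of the product tend to 1, uniformly. Consequently,

$$\mathcal Z(\alpha,\zeta)=(1+o(1))\,\mathcal Z_1(\alpha)\,\mathcal Z_2(\zeta),$$

uniformly in $n$, $\alpha$, $\zeta$ and the fixed word of the first sequence.

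The conditional probability of $\alpha$ therefore depends on $\zeta$ only through a factor $1+o(1)$. It follows that

$$\big|\mathbb E[w|\mathcal G_{n+l},\zeta]-\mathbb E[w|\mathcal G_{n+l}]\big|\le o(1)\,\mathbb E\big[|w|\,\big|\,\mathcal G_{n+l}\big].$$

The $\sigma$-field generated by $\mathcal G_{n+l}$ and $\zeta$ contains $\mathcal G_\infty$. Conditioning on $\mathcal G_\infty$ and taking norms proves the lemma. □

## References

[1] V. Baladi, Correlation spectrum of quenched and annealed equilibrium states for random expanding maps, Comm. Math. Phys. 186 (1997) 671–700.

[2] M. Benedicks, L.-S. Young, Sinai–Bowen–Ruelle measures for certain Hénon maps, Invent. Math. 112 (1993) 541–576.

[3] M. Benedicks, L.-S. Young, Markov extensions and decay of correlations for certain Hénon maps, Astérisque 261 (2000) 13–56.

[4] R. Bowen, Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms, Lecture Notes in Math., vol. 470, Springer, 1975.

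[5] K. Butler, D. Machlanski, M.P.J. Camilleri, et al., One thing leads to another: the essentials of time series causal discovery, arXiv:2610.13430, 2026.

[6] J. Cai, H. Sun, Kernel-based conditional canonical correlation analysis via modified Tikhonov regularization, Appl. Comput. Harmon. Anal. 41 (2016) 692–712.

[7] J.-R. Chazottes, E. Ugalde, On the preservation of Gibbsianness under symbol amalgamation, in: Entropy of Hidden Markov Processes and Connections to Dynamical Systems, Cambridge University Press, 2011.

[8] B. Cummins, T. Gedeon, K. Spendlove, On the efficacy of state space reconstruction methods in determining causality, SIAM J. Appl. Dyn. Syst. 14 (2015) 335–381.

[9] T. Dupont, R. Scott, Polynomial approximation of functions in Sobolev spaces, Math. Comp. 34 (1980) 441–463.

[10] Z. Fan, H. Lian, Minimax convergence rates for kernel CCA, J. Multivariate Anal. 150 (2016) 183–190.

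[11] K. Fukumizu, F.R. Bach, A. Gretton, Statistical consistency of kernel canonical correlation analysis, J. Mach. Learn. Res. 8 (2007) 361–383.

[12] K. Fukumizu, A. Gretton, X. Sun, B. Schölkopf, Kernel measures of conditional dependence, in: NIPS, vol. 20, 2008, pp. 489–496.

[13] E. Fuselier, G.B. Wright, Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates, SIAM J. Numer. Anal. 50 (2012) 1753–1776.

[14] C.W.J. Granger, Investigating causal relations by econometric models and cross-spectral methods, Econometrica 37 (1969) 424–438.

[15] S. Janjarasjitt, K.A. Loparo, An approach for characterizing coupling in dynamical systems, Phys. D 237 (2008) 2482–2486.

[16] A. Katok, B. Hasselblatt, Introduction to the Modern Theory of Dynamical Systems, Cambridge University Press, 1995.

[17] J. Ohkubo, Delay-coordinate reconstruction and conditional-moment causal diagnostics in stochastic systems, arXiv:2610.05632, 2026.

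[18] M. Paluš, A. Krakovská, J. Jakubík, M. Chvosteková, Causality, dynamical systems and the arrow of time, Chaos 28 (2018) 075307.

[19] R. Quian Quiroga, J. Arnhold, P. Grassberger, Learning driver-response relationships from synchronization patterns, Phys. Rev. E 61 (2000) 5142–5148.

[20] D. Ruelle, Ergodic theory of differentiable dynamical systems, Publ. Math. IHÉS 50 (1979) 27–58.

[21] D. Ruelle, Thermodynamic Formalism, 2nd ed., Cambridge University Press, 2004.

[22] T. Schreiber, Measuring information transfer, Phys. Rev. Lett. 85 (2000) 461–464.

[23] E. Seneta, Non-negative Matrices and Markov Chains, 2nd ed., Springer, 1981.

[24] J. Stark, Delay embeddings for forced systems. I. Deterministic forcing, J. Nonlinear Sci. 9 (1999) 255–332.

[25] G. Sugihara, R. May, H. Ye, et al., Detecting causality in complex ecosystems, Science 338 (2012) 496–500.

[26] F. Takens, Detecting strange attractors in turbulence, in: Lecture Notes in Math., vol. 898, Springer, 1981, pp. 366–381.

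[27] Y. Tian, A. Waterbury, M.-C. Düker, RKHS-based inference for nonlinear Granger causality via conditional centering, arXiv:2609.22007, 2026.
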